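# Finding Minimal Unions of One-Variable Pattern Languages without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A union of at most $k$ pattern languages containing a sample can be minimal syntactically ($k$-mmg) or with respect to inclusion ($k$-minl). Conservative inference from positive data requires the second kind. For one-variable patterns, Arimura, Shinohara and Otsuki obtain it from the first when the alphabet has more than $k$ letters. We ask what a $k$-minl costs without this assumption. Over every alphabet of at least two letters, we find a $k$-minl of a sample of size $n$ in time $f(k)n^{O(1)}$. Thus unions of $k$ one-variable pattern languages are polynomial time inferable from positive data, with an exponent independent of $k$. When the alphabet is fixed and $k$ is part of the input, the two kinds of minimality separate. A $k$-mmg is computable in polynomial time. A $k$-minl is computable in time $n^{O(\log n)}$, but not in time $n^{o(\log\log n)}$ unless the exponential time hypothesis fails.

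## 1 Introduction

In identification in the limit from positive data [Gol67], a learner sees only members of an unknown language. No example can refute a hypothesis that is too large. A learner that keeps its hypothesis until it is refuted must therefore choose a minimal language containing the examples, called a *minl*.

We study this problem for unions of one-variable pattern languages. The pattern $x1x$, for instance, defines the words $w1w$ with $w$ nonempty. Angluin [Ang79] gave a polynomial time minl algorithm for a single such pattern, and Erlebach et al. [ERS+97] gave a faster one. Wright [Wri89a] treated unions of two over at least three letters.

For unions of $k$ patterns, Arimura, Shinohara and Otsuki [ASO94] introduced *minimal multiple generalizations* (mmg), in which unions are compared pattern by pattern. An mmg is a minl if the class has *compactness*, that is, if a pattern language contained in a union is always contained in one component. Their Theorem 7.1, stated with an outline of proof, gives polynomial time inference for $k$ one-variable patterns over more than $k$ letters. Their method tries subsets of up to $k$ candidates, so the exponent grows with $k$. Later work on regular patterns also proceeds through compactness [SMZ98]. We know of no earlier polynomial time minl algorithm for unions of $k$ one-variable patterns over $2,\dots,k$ letters.

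Over such alphabets an mmg need not be a minl. The set $\{0x,1x\}$ is a 2-mmg of the binary sample $\{00,01,10,110\}$, but $\{0x,x0\}$ covers the sample with a strictly smaller language. How much harder is it to find a minl than an mmg?

The answer depends on the role of $k$, as Figure 1 shows. For fixed $k$, neither the large alphabet nor the growing exponent is needed. For a fixed alphabet and unrestricted $k$, an mmg is still computable in polynomial time (Theorem 6.1). The minl problem is then of intermediate complexity: under the exponential time hypothesis (ETH), it is neither polynomial nor NP-hard.

| Bound $k$ | Alphabet size $\sigma$ | Time for a $k$-minl | Reference |
|---|---|---|---|
| $1$ | any | polynomial | [Ang79] |
| $2$ | $\sigma>2$ | polynomial | [Wri89a] |
| fixed | $\sigma>k$ | $n^{O(k)}$ | [ASO94] |
| fixed | $\sigma\ge2$ | $f(k)n^{O(1)}$ | Theorem 5.4 |
| input | fixed, $\sigma\ge2$ | $n^{O(\log n)}$ | Theorem 6.2 |
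| input | fixed, $\sigma\ge2$ | not $n^{o(\log\log n)}$ under ETH | Theorem 6.4 |
| input | $\sigma=k+1$ | NP-hard | Theorem 6.4 |

Figure 1: The minl problem for unions of one-variable pattern languages.

In place of compactness, we show that the patterns contained in a union up to finitely many words lie below a bounded number of maximal ones (Section 3). A theorem on word equations lets us search below these patterns with little branching (Section 4). Our algorithm repeatedly shrinks a union, always taking the smallest description that does so (Section 5). For large $k$, the sample splits into independent parts, each needing only logarithmically many patterns (Section 6).

## 2 Preliminaries

### 2.1 One-variable patterns

Let $\Sigma$ be an alphabet of $\sigma\ge2$ letters, including $0$ and $1$. We write $\sharp A$ for the cardinality of $A$ and $\varepsilon$ for the empty string. A *word* is an element of $\Sigma^+$. A *pattern* is a nonempty string over $\Sigma\cup\{x\}$, and its *rank* is the number of occurrences of $x$. It is *constant* if its rank is zero and *proper* otherwise.

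Let $p(s)$ be the result of replacing every $x$ in $p$ by $s$. For proper $p$, the map $s\mapsto p(s)$ is injective. We write $q\preceq p$, and say that $q$ *refines* $p$, if $q=p(s)$ for a pattern $s$. The language of $p$ is $L(p)=\{p(w)\mid w\in\Sigma^+\}$, and $p$ *covers* its elements. Put $\mathrm{size}(p)=2|p|-1$ for proper $p$ and $\mathrm{size}(p)=2|p|$ for constant $p$. Strict refinement increases size.

In a proper pattern $g_0xg_1\cdots xg_r$, the strings $g_i\in\Sigma^*$ are the *gaps*. We call $g_0$ the *head*, $g_r$ the *tail*, and the others *inner* gaps. A pattern is *bordered* if its rank is at least two and its head and tail are empty. Every proper pattern is $usv$, where $u,v\in\Sigma^*$ and $s$ is $x$ or bordered.

### 2.2 Minimal unions and inductive inference

Let $S$ be a finite nonempty set of words, and let $n$ be its total length plus $\sigma$. For a set $P$ of patterns, put $L(P)=\bigcup_{p\in P}L(p)$. A *$k$-covering* of $S$ is a set $P$ with $\sharp P\le k$ and $S\subseteq L(P)$. It is *reduced* if no proper subset covers $S$. Members of a reduced covering have length at most $n$.

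Write $Q\sqsubseteq P$ if every member of $Q$ refines a member of $P$. A $k$-covering $P$ of $S$ is

- a *$k$-mmg* if every $k$-covering $Q\sqsubseteq P$ satisfies $P\sqsubseteq Q$;
- a *$k$-minl* if no $k$-covering $Q$ satisfies $L(Q)\subsetneq L(P)$.

We may assume $k<\sharp S$, since otherwise $S$ itself solves both problems.

Let $\mathcal{PL}_1^k$ be the class of unions of at most $k$ one-variable pattern languages. As in [ASO94], it is *polynomial time inferable from positive data* if some machine identifies it in the limit, using sets of at most $k$ patterns as hypotheses, with polynomial update time. The machine must be *consistent* (each hypothesis covers the examples so far) and *conservative* (a hypothesis changes only on an example it does not cover).

The class has finite elasticity [Wri89b], so a machine that computes a new $k$-minl whenever its hypothesis is refuted identifies it [ASO94, Theorem 2.1]. Conversely, any consistent and conservative machine for the class outputs a $k$-minl after reading $S$. Otherwise we could continue with a presentation of a smaller union containing $S$, and the machine would never change its hypothesis. Our upper and lower bounds for the minl problem are therefore bounds on update time, up to a factor of $n$.

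### 2.3 Tools and conventions

A word is *primitive* if it is not a power of a shorter word.

**Theorem 2.1** ([LP11]; [NS18, Theorems 6 and 25]) *For distinct patterns $p,q$, the set $\{w\in\Sigma^*\mid p(w)=q(w)\}$ has at most three elements, or equals $(uv)^*u$ for some $u,v$ with $uv$ primitive.*

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its *core*.

**Theorem 2.2** ([ER60]) *Among more than $k!\,m^k$ distinct sets of the same cardinality, at most $k$, there is a sunflower of $m+1$ sets.*

Let $\tau$ be the largest number of divisors of a positive integer at most $n$. It is classical that $\tau=n^{O(1/\log\log n)}$. We also have
$$\tau^k\le 2^{2^{O(k)}}n.$$
Indeed, if $m=\prod p^{e_p}$ has $d$ divisors, then $d^k/m=\prod (e_p+1)^k/p^{e_p}$. Factors with $p\ge2^k$ are at most $1$, and every other factor is at most $(2k)^{O(k)}$.

Throughout, put
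$$\ell=\lfloor (k-1)/(\sigma-1)\rfloor .$$
A word or pattern is *short* if its length is at most $\ell$, and *long* otherwise. Since $(\sigma+1)^\ell\le3^k$, there are $2^{O(k)}$ short patterns. The implied constants in Sections 3–5 do not depend on $\Sigma$.

## 3 Containment without compactness

For a proper pattern $q$, write $q\subseteq^*P$ if $L(q)-L(P)$ is finite. In this section we characterize this relation and list its maximal patterns.

Let $q=g_0x\cdots xg_R$ and $p=h_0x\cdots xh_r$ be proper. For a divisor $d$ of $R$, call $q$ *$d$-periodic* if $g_i=g_j$ whenever $i\equiv j\not\equiv0\pmod d$. Compare the gaps of $q(uxv)$, where $u,v\in\Sigma^*$, with those of $p(s)$, where $s$ has head $\alpha$ and tail $\beta$. We see that $q(uxv)\preceq p$ iff $d=R/r$ is an integer, $q$ is $d$-periodic, and there are $\alpha,\beta\in\Sigma^*$ with
$$g_0u=h_0\alpha,\qquad vg_{jd}u=\beta h_j\alpha\quad(0<j<r),\qquad vg_R=\beta h_r. \tag{1}$$
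If this holds for some $u,v$, we say that $p$ *meets* $q$.

If $u$ and $\alpha$ are both nonempty, they end in the same letter, which can be cancelled throughout (1). The same applies to the first letters of $v$ and $\beta$. We reach a solution in which one of $u,\alpha$ is empty and one of $v,\beta$ is empty. This solution is determined by the heads and tails of $p$ and $q$. Denote it by $u_p,v_p,\alpha_p,\beta_p$, and call $(u_p,v_p)$ the *cell* of $p$ in $q$. Whenever $q(uxv)\preceq p$, the string $u_p$ is a prefix of $u$ and $v_p$ is a suffix of $v$.

A *tiling* of $q$ is a set $I$ of patterns meeting $q$ such that $|u_pv_p|\le\ell$ for all $p\in I$, and every long word belongs to $u_p\Sigma^+v_p$ for some $p\in I$.

**Lemma 3.1** *Let $\sharp P\le k$ and let $q$ be proper. Then $q\subseteq^*P$ iff $P$ contains a tiling $I$ of $q$. For such a tiling, $q(w)\in L(I)$ for every long word $w$.*

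**Proof.** The last assertion and the if part follow from the definition. Assume $q\subseteq^*P$. Let $C$ exceed $\ell$ and the lengths of all members of $P$. Say that $p$ *matches* $(U,V)\in\Sigma^C\times\Sigma^C$ if $p$ meets $q$, $u_p$ is a prefix of $U$, and $v_p$ is a suffix of $V$.

*Claim.* Every pair $(U,V)$ is matched by a member of $P$.

Put $q'=q(UxV)$. Let $w$ be a binary de Bruijn word, containing each binary string of length $m$ exactly once. For large $m$, we have $q'(w)=p(y)$ for a proper $p\in P$ and a word $y$. In this word, mark the first position of the image of each symbol of $q'$ and of each symbol of $p$.

At most $(|q'|+C)m$ intervals of length $m$ contain a mark. For large $m$, some binary string $f$ of length $m$ therefore has no occurrence containing a mark. Every occurrence of $f$ lies inside a copy of $w$ and inside a copy of $y$. There is exactly one in each copy of $w$, so the occurrences are disjoint. Write $w=ufv$ and replace all occurrences of $f$ by $x$. This gives $q(UuxvV)=p(s)$ for some $s$, which proves the claim.

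Choose a minimal $I\subseteq P$ matching all pairs. Fix $p\in I$ and a pair $(U,V)$ matched by no other member of $I$. Changing one of the first $|u_p|$ letters of $U$, or one of the last $|v_p|$ letters of $V$, gives $(\sigma-1)|u_pv_p|$ pairs. Each is matched by another member of $I$. The cell of that member disagrees with $(U,V)$ exactly at the changed position, where it has the new letter. These members are therefore distinct. Hence $(\sigma-1)|u_pv_p|\le k-1$, that is, $|u_pv_p|\le\ell$.

Given a long word $w$, choose $U$ with the same first $\ell$ letters and $V$ with the same last $\ell$ letters. A member $p\in I$ matching $(U,V)$ has $w\in u_p\Sigma^+v_p$. □

The counting step is of a kind familiar from minimally unsatisfiable formulas [AL86]. If $\sigma>k$, then $\ell=0$ and the lemma gives compactness.

In general, we can test $q\subseteq^*P$ by checking whether the cells of total length at most $\ell$ match all pairs in $\Sigma^\ell\times\Sigma^\ell$. To test $L(q)\subseteq L(P)$, we also check $q(w)$ for short $w$. Both tests take $2^{O(k)}$ times a polynomial in the lengths of the patterns.

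For example, let $\Sigma=\{0,1\}$ and $P=\{0x0x,\,1x\}$. Then $P$ is a tiling of $xx$, with cells $(0,\varepsilon)$ and $(1,\varepsilon)$, although $xx$ refines neither member. The next lemma bounds the number of maximal patterns arising in this way. It is an analogue of the bound on prime implicants of a $k$-term formula [CM78].

**Lemma 3.2** *Let $P$ consist of at most $k$ patterns of length at most $n$. In time $2^{O(k)}n^{O(1)}$ we can compute a set $H(P)$ of $2^{O(k)}$ proper patterns $\pi\subseteq^*P$, each of length at most $n$, such that every proper $q\subseteq^*P$ with $|q|\le n$ refines a member of $H(P)$.*

**Proof.** It suffices to list every $\preceq$-maximal proper pattern $\pi\subseteq^*P$ of length at most $n$. Let $\pi=g_0x\cdots xg_R$ be one, let $I\subseteq P$ be a tiling of it, and put $d_p=R/\mathrm{rank}(p)$ for $p\in I$. Index the inner gaps by the nonzero residues modulo $R$. A step from $i$ to $i+d_p$ preserves the gap whenever $d_p\nmid i$.

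*Claim 1.* The greatest common divisor $d$ of the $d_p$ is $1$. Equivalently, $R$ is the least common multiple of the ranks in $I$.

If $d\nmid i$, then no $d_p$ divides an index congruent to $i$ modulo $d$, and the steps connect all these indices. Thus $\pi$ is $d$-periodic. Consequently
$$\pi=\pi'(xg_1x\cdots g_{d-1}x),\qquad\text{where }\pi'=g_0xg_dxg_{2d}\cdots xg_R .$$
The pattern $\pi'$ is $(d_p/d)$-periodic and satisfies the same equations (1). So $I$ is a tiling of $\pi'$, and maximality gives $d=1$.

*Claim 2.* Every inner gap equals an inner gap whose index is a multiple of some $d_p$. Such an index can be computed from $R$ and the $d_p$.

By Claim 1, steps lead from any nonzero index to $0$. Stop at the first index divisible by some $d_p$. All steps so far preserve the gap. This index is not $0$, since the index preceding $0$ is divisible by the step used.

*Claim 3.* Some $p\in I$ has $|\alpha_p|\le\ell$, and some $p\in I$ has $|\beta_p|\le\ell$.

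Suppose all $\alpha_p$ are long. Then all $u_p$ are empty, and all $\alpha_p$ end in the last letter $a$ of $g_0$. Since $|v_p|\le\ell<|\alpha_p|$, equations (1) show that every inner gap $g_{jd_p}$ is nonempty and ends in $a$. By Claim 2, this holds for all inner gaps. Hence $\pi=\pi'(ax)$ for some $\pi'$. Cancelling $a$ in (1) shows that $I$ is a tiling of $\pi'$, contrary to maximality. The argument for $\beta_p$ is symmetric.

By Claim 3, the head of $\pi$ comes from the head of a member of $I$ by deleting or appending at most $\ell$ final letters. A symmetric statement holds for the tail. There are thus $2^{O(k)}$ choices for $I$, the head and the tail. Each choice determines $R$ by Claim 1, the gaps $g_{jd_p}$ by (1), and the remaining gaps by Claim 2. We try all choices with $R\le n$ and keep the resulting patterns $\pi$ with $|\pi|\le n$ and $\pi\subseteq^*P$. □

## 4 Searching for coverings of prescribed forms

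Exponentially many bordered patterns may cover one word. We show that, once the rank is fixed, five suitably chosen examples say all that a covering algorithm needs to know about such a pattern.

**Lemma 4.1** *Let $s,t$ be distinct bordered patterns of the same rank. Then $X(s,t)=\{w\in\Sigma^+\mid s(w)\in L(t)\}$ has at most three elements, or equals $\rho^*w_0$ for a primitive word $\rho$ and a word $w_0$.*

**Proof.** We assume $|s|\le|t|$ and prove the assertion for both $X(s,t)$ and $X(t,s)$. Let $r$ be the rank. If $s(w)=t(w')$, then $|w|-|w'|$ equals $\delta=(|t|-|s|)/r$. Both patterns end in $x$, so $w=\beta w'$ with $|\beta|=\delta$.

We first show that $\beta$ depends only on $s$ and $t$. Let $e_j$ be the starting position of the $j$-th copy of $w'$ minus that of the $j$-th copy of $w$. If $g_i$ and $h_i$ are the gaps of $s$ and $t$, then
$$e_j=\sum_{i<j}(|h_i|-|g_i|)-(j-1)\delta .$$
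In particular, $e_1=0$ and $e_r=\delta$. For $0\le i<\delta$, choose $j$ with $e_j\le i<e_{j+1}$. The letter at offset $i$ in the $(j+1)$-th copy of $w$ lies after the $j$-th copy of $w'$ and before the next one. It is thus the $(e_{j+1}-i)$-th letter from the end of $h_j$. This determines $\beta$.

It follows that $X(s,t)=\beta X(t,s)$, and that $X(t,s)$ consists of the nonempty solutions of $s(\beta x)=t$. The two sides are distinct patterns: either $\beta=\varepsilon$ and $s\ne t$, or only the right side begins with $x$. By Theorem 2.1, $X(t,s)$ has at most three elements or equals $\rho^*w_0$ with $\rho$ primitive.

In the latter case each $w'\in\rho^*w_0$ is a prefix of $\beta w'$, because $s$ and $t$ begin with $x$. Hence $\beta\rho^\omega=\rho^\omega$, and primitivity gives $\beta\in\rho^*$. Therefore $X(s,t)=\rho^*\beta w_0$. □

**Lemma 4.2** *Let $s$ be bordered and let $w_1,\dots,w_6$ be distinct words of nondecreasing length. There are no bordered patterns $t_5,t_6$ of the same rank as $s$ such that each $t_i$ covers $s(w_1),\dots,s(w_{i-1})$ but not $s(w_i)$.*

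**Proof.** Both $t_i$ would differ from $s$, and both sets $X(s,t_i)$ would contain $w_1,\dots,w_4$. So both have the second form in Lemma 4.1. In each, $\rho$ is the primitive root of the word $y$ with $w_2=yw_1$, and the elements of length at least $|w_1|$ form the set $\rho^*w_1$. Thus $w_5$ belongs to both sets or to neither, a contradiction. □

A *form* is a family of patterns of one of the following types, where $\pi$ is a given proper pattern and $i,j$ are given nonnegative integers:

- (C) all constant patterns;
- (L) all $\pi(uxv)$ with $u\in\Sigma^i$ and $v\in\Sigma^j$;
- (B) all $\pi(usv)$ with $u\in\Sigma^i$, $v\in\Sigma^j$ and $s$ bordered.

A word is covered by at most one member of a form of type C or L. For type B we use Angluin's pattern automata [Ang79].

**Lemma 4.3** *Given a form of type B, a finite nonempty set $T$ of words, a string $z$, and integers $r,c$, we can find in polynomial time a member $\pi(usv)$ with $\mathrm{rank}(s)=r$ and $|s|=c$ that covers $T$ but not $z$, if one exists.*

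**Proof.** Any word of $T$ determines $u$ and $v$. After undoing $\pi$ and removing $u,v$, we need a pattern $s$ that covers certain words and avoids at most one. For each such word $y$, the integers $r,c$ determine the length of any $w$ with $s(w)=y$, and $w$ must be a prefix of $y$. If this length is not a positive integer, no eligible $s$ covers $y$.

Read $s$ as a path through the pairs (number of variables read, number of constants read). A pair fixes a position in each $y$. Whether the next symbol agrees with $y$ therefore depends only on the pair and the symbol. We need a path from $(0,0)$ to $(r,c-r)$ that begins and ends with $x$, always agrees with the words to be covered, and disagrees somewhere with the word to be avoided. This is a reachability problem with one extra bit of state. □

The following search adapts the branching method used for covering points by lines [LM05].

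**Lemma 4.4** *Let $F_1,\dots,F_m$ be forms given by patterns of length at most $n$, with $m\le k$. In time $k^{O(k)}\tau^kn^{O(1)}$ we can list tuples $(G_1,\dots,G_m)$ of nonempty families $G_j\subseteq F_j$ such that:*

1. *every choice of one pattern from each $G_j$ covers $S$;*
2. *every reduced covering by distinct patterns $q_j\in F_j$ arises as such a choice;*
3. *each $G_j$ consists of the members of $F_j$ that cover a specified nonempty subset of $S$ and possibly have a specified rank. In particular, it is a singleton for types C and L.*

**Proof.** For each $j$, keep a list $T_j$ of words, initially empty. The *candidates* for $j$ are the members of $F_j$ that cover $T_j$ and have the specified rank, if there is one.

An index $j$ *secures* some words of $S$. It secures none if $T_j$ is empty. If $F_j$ has type B and $T_j$ has one word, it secures just that word. Otherwise it secures the words covered by all its candidates. Lemma 4.3, applied to all ranks and lengths up to $n$, decides in polynomial time whether there are candidates and which words are secured.

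While some word is unsecured, take a shortest one and branch over the list $T_j$ to which it is appended. When a list of type B receives its second word, branch also over the rank. The rank of a pattern covering two distinct words divides the difference of their lengths. If the lengths are equal, it divides their Hamming distance. So at most $\tau$ ranks need be tried.

Abandon a branch if a nonempty list has no candidate. When all words are secured and all lists are nonempty, output the candidate families. Properties 1 and 3 are immediate.

For property 2, always append the chosen word to a list whose $q_j$ covers it, and choose the true ranks. At the end no list is empty, since the covering is reduced.

A list of type C or L cannot receive a second word without losing its only candidate. Secured words remain secured, so words are appended in order of nondecreasing length. By Lemma 4.2, a list of type B cannot receive a sixth word without losing all its candidates. Thus a surviving branch appends at most $5k$ words and chooses at most $k$ ranks. □

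## 5 The minimal language algorithm

Define the *weight* of $P$ as the pair $(\sharp P,\sum_{p\in P}\mathrm{size}(p))$, ordered lexicographically. An *improvement* of a $k$-covering $P$ is a $k$-covering $Q$ with $L(Q)\subsetneq L(P)$.

**Algorithm MINL**$(k,S)$

```
begin
  P := {x};
  while P has an improvement do
    P := an improvement of P of least weight;
  output P
end
```

A lightest improvement is reduced, so all patterns held in $P$ have length at most $n$. We first show how to perform one iteration, and then bound the number of iterations.

**Lemma 5.1** *Every member of a lightest improvement $Q$ of $P$ is constant, or belongs to a form with $\pi\in H(P)$ that has type L and $i+j\le\ell+1$, or type B and $i+j\le\ell$.*

**Proof.** By Lemma 3.2, a proper $q\in Q$ is $\pi(usv)$, where $\pi\in H(P)$ and $s$ is $x$ or bordered. We are done if $|uv|\le\ell$. Otherwise take a prefix $u'$ of $u$ and a suffix $v'$ of $v$ with $|u'v'|=\ell+1$, and put $q^+=\pi(u'xv')$. Then $q\preceq q^+$, and $L(q^+)\subseteq L(P)$ by Lemma 3.1.

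Suppose $q\ne q^+$. The covering $Q^+=(Q-\{q\})\cup\{q^+\}$ is lighter than $Q$, so $L(Q^+)=L(P)$. Hence $Q^+$ contains a tiling of $\pi$. This tiling does not use $q^+$, whose cell $(u',v')$ is too long. It covers $\pi(w)$ for every long $w$, so $L(q^+)\subseteq L(Q-\{q\})$. Thus $L(P)=L(Q^+)\subseteq L(Q)$, a contradiction. □

**Lemma 5.2** *In time $2^{O(k^2)}\tau^kn^{O(1)}$ we can find a lightest improvement of $P$, or decide that there is none.*

**Proof.** Let $E$ consist of the constant members of $P$ and the words $\pi(w)$ with $\pi\in H(P)$ and $w$ short. Then $\sharp E=2^{O(k)}$.

Apply Lemma 4.4 to each of the $2^{O(k^2)}$ tuples of at most $k$ forms from Lemma 5.1. For each listed tuple and each $z\in E\cup\{\varepsilon\}$, choose in every $G_j$, if possible, a pattern $q$ of least size with
$$L(q)\subseteq L(P),\qquad z\notin L(q).$$
For types C and L there is one pattern to test. For $q=\pi(usv)$ of type B, test all short $s$ directly. If $s$ is long, the containment follows from Lemma 3.1, so Lemma 4.3 suffices. The chosen patterns form a covering $Q'$ with $L(Q')\subseteq L(P)$. Return a lightest $Q'$ for which this inclusion is strict, if there is one.

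For correctness, let $Q$ be a lightest improvement. Assign forms to its members and consider a listed tuple from which it arises. Let $Q_0$ be the set of members assigned type C or L. For any $z\in E\cup\{\varepsilon\}$ outside $L(Q)$, the corresponding $Q'$ exists and is no heavier than $Q$. It consists of $Q_0$ and patterns from forms of type B. We must find such a $z$ for which $L(Q')\ne L(P)$.

*Case 1.* Every $\pi\in H(P)$ satisfies $\pi\subseteq^*Q_0$. Every proper member of $P$ refines such a $\pi$, so Lemma 3.1 gives $L(P)-L(Q_0)\subseteq E$. Any $z\in L(P)-L(Q)$ will do.

*Case 2.* Otherwise, choose $\pi\in H(P)$ of least rank with $\pi\not\subseteq^*Q_0$, and take $z=\varepsilon$. If $L(Q')=L(P)$, then $Q'$ contains a tiling of $\pi$. Its members have rank at most that of $\pi$. Each of them either belongs to $Q_0$ or, being of type B, refines a member of $H(P)$ of smaller rank than $\pi$. In both cases it covers only finitely many words outside $L(Q_0)$. Hence $\pi\subseteq^*Q_0$, a contradiction. □

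**Lemma 5.3** *MINL performs at most $2^{O(k^2)}n^2$ iterations.*

**Proof.** Let $P_0=\{x\},P_1,P_2,\dots$ be the successive coverings. Since $P_{t+1}$ is also an improvement of $P_{t-1}$, the weights of $P_1,P_2,\dots$ never decrease. They take at most $2k^2n$ values. We bound the number of coverings of one weight.

Let $P_t$ and $P_{t'}$ have equal weight, with $1\le t<t'$. Then:

(∗) *No member of $P_{t'}$ strictly refines a pattern whose language is contained in $L(P_t)$.*

Otherwise, replacing that member would give an improvement of $P_{t-1}$ lighter than $P_t$.

Let $Q_1,\dots,Q_m$, in order of appearance, be a sunflower of coverings of this weight, with core $K$. Let $\lambda_i$ be the least rank of a proper $q\in Q_i$ with $q\not\subseteq^*K$, or $\infty$ if there is none. Call $\pi(uxv)$ a *frame* of $Q_i$ if $\pi\in H(Q_i)$ and $|uv|\le\ell$. Each $Q_i$ has at most $N=2^{O(k)}$ frames.

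Suppose $\lambda_i$ is finite and $i+N+1\le m$. The sets $Q_j-K$ are pairwise disjoint. So for some $j$ with $i<j\le i+N+1$, the set $Q_j-K$ contains no frame of $Q_i$. We claim that $\lambda_j\ge2\lambda_i$.

Take a proper $q\in Q_j$ with $q\not\subseteq^*K$. Write $q=\pi(usv)$, where $\pi\in H(Q_i)$ and $s$ is $x$ or bordered. Suppose $s=x$. Since $q$ is not a frame, $|uv|>\ell$. Shortening $u,v$ to total length $\ell$ gives a strictly more general pattern, whose language is contained in $L(Q_i)$ by Lemma 3.1. This contradicts (∗). Therefore $\mathrm{rank}(q)\ge2\,\mathrm{rank}(\pi)$.

Also $\pi\not\subseteq^*K$, so a tiling of $\pi$ in $Q_i$ has a member $p\not\subseteq^*K$. Hence $\mathrm{rank}(\pi)\ge\mathrm{rank}(p)\ge\lambda_i$, which proves the claim.

Ranks are at most $n$. Within $O(N\log n)$ indices, the sunflower therefore ends or reaches $\lambda_i=\infty$. In the latter case, Lemma 3.1 shows that $L(Q_i)-L(K)$ has $2^{O(k)}$ elements. The later languages decrease strictly and contain $L(K)$, so there are only $2^{O(k)}$ of them.

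Thus $m\le2^{O(k)}\log n$. By Theorem 2.2, at most $2^{O(k^2)}(\log n)^k$ coverings have the given weight. The inequality $(\ln n)^k\le k!\,n$ completes the proof. □

The output has no improvement, so it is a $k$-minl. It is either $\{x\}$ or a lightest improvement of its predecessor, so no set with fewer patterns defines the same language. Together with Sections 2.2 and 2.3, this gives our first main result.

**Theorem 5.4** *Over every alphabet of at least two letters, MINL computes a $k$-minl, with the fewest patterns that define its language, in time*
$$2^{O(k^2)}\tau^kn^{O(1)}\le 2^{2^{O(k)}}n^{O(1)}.$$
*Hence, for every $k$, the class $\mathcal{PL}_1^k$ is polynomial time inferable from positive data, with an exponent independent of $k$ and $\Sigma$.*

The first bound remains polynomial for $k=O(\log\log n)$.

## 6 When the number of patterns is part of the input

### 6.1 Minimal multiple generalizations

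Over a fixed alphabet, the dividing step of [ASO94] never needs more than $2\sigma$ patterns.

**Theorem 6.1** *For fixed $\Sigma$, a $k$-mmg is computable in time polynomial in $n$, uniformly in $k$.*

**Proof.** Maintain a reduced $k$-covering $P$, initially $\{x\}$. Call a word of $S$ *private* to $p\in P$ if no other member covers it. For proper $p$, let $Y_p$ be the set of words $w$ with $p(w)$ private to $p$. Put $b=k-\sharp P+1$.

If some $Y_p$ has a $b$-covering not containing $x$, take a reduced one $A$ and replace $p$ by $\{p(s)\mid s\in A\}$. This keeps $P$ reduced and increases its total size, so it happens at most $2n^2$ times.

If $b\ge2\sigma$, a subset of $\{a,ax\mid a\in\Sigma\}$ serves as $A$. Otherwise $b$ is bounded by a constant. Every pattern other than $x$ is constant or refines some $ax$, some $xa$, or a bordered pattern. These make up four forms, so Lemmas 4.3 and 4.4 find $A$ in polynomial time if it exists.

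At termination, let $Q\sqsubseteq P$ be a $k$-covering. For $p\in P$, let $Q_p$ consist of the members of $Q$ that cover a word private to $p$. They all refine $p$. The sets $Q_p$ are nonempty and disjoint, so $\sharp Q_p\le b$. Since $p$ is constant or cannot be replaced, $p\in Q_p$. Hence $P\subseteq Q$. □

### 6.2 An upper bound for minimal languages

**Theorem 6.2** *For fixed $\Sigma$, a $k$-minl is computable in time $n^{O(\log n)}$, uniformly in $k$.*

**Proof.** Call a reduced covering $D$ of $S$ *separated* if

- its members are words or patterns $ux$ with $u\in\Sigma^*$, and their languages are pairwise disjoint;
- every pattern language contained in $L(D)$ is contained in the language of one member.

The covering $\{x\}$ is separated. Put $m=\lfloor\log_\sigma\sharp S\rfloor+1$. To *split* $ux\in D$, choose $c\in\Sigma^m$ such that no word of $S$ begins with $uc$. This is possible because $\sigma^m>\sharp S$. For every prefix $c'\ne c$ of $c$ and every letter $a$, form the word $uc'a$. If $c'a$ is not a prefix of $c$, form also the pattern $uc'ax$. These fewer than $2\sigma m$ patterns have disjoint languages and cover $S\cap L(ux)$. Replace $ux$ by those that cover a word of $S$.

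Splitting preserves separation. It suffices to consider a proper $q$ whose language lies in both $L(ux)$ and the new union. All words of $L(q)$ begin with $u$, and none begins with $uc$. So the head of $q$ begins with some $uc'a$, where $c'a$ is not a prefix of $c$. Then $L(q)\subseteq L(uc'ax)$, and by disjointness this pattern was retained.

Starting from $\{x\}$, split while $D$ has a proper member and $k-\sharp D\ge2\sigma m$. Each split uses a different prefix $u$ of a word of $S$, so there are at most $n$ splits. If all members become constant, then $D=S$ and we are done.

Otherwise set $e=k-\sharp D<2\sigma m$ and process the proper members $ux$ in turn. Compute
$$P_u=\mathrm{MINL}\bigl(e+1,\ \{y\in\Sigma^+\mid uy\in S\}\bigr),$$
replace $ux$ by $\{up\mid p\in P_u\}$, and set $e:=e+1-\sharp P_u$. Let $P$ be the resulting $k$-covering. Every call has bound $O(\log n)$, so Theorem 5.4 gives the stated time.

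Let $Q$ be a $k$-covering with $L(Q)\subseteq L(P)$. Separation divides $Q$ into nonempty parts, one for each member of $D$. Since $\sigma\ge2$, the part for $ux$ is $\{uq\mid q\in Q_u\}$ for a set $Q_u$ of patterns, and $L(Q_u)\subseteq L(P_u)$.

We show by induction, in the order of processing, that $L(Q_u)=L(P_u)$ and $\sharp Q_u\ge\sharp P_u$. The earlier parts of $Q$ are at least as large as those of $P$, and all other parts are nonempty. Hence $\sharp Q_u\le e+1$ for the value of $e$ used at $u$. Both assertions now follow from Theorem 5.4. Therefore $L(Q)=L(P)$. □

### 6.3 Lower bounds

Let $A_1,\dots,A_m$ be nonempty finite sets. A *hitting set* is a set intersecting all of them. Assign to the elements $e$ distinct primes $r_e$, using the smallest primes greater than $k$. Put $R_i=\prod_{e\in A_i}r_e$ and
$$S=\bigl\{(U0^j10^{k-j}V)^{R_i}\ \bigm|\ U,V\in\Sigma^{\ell+1},\ 0\le j\le k,\ 1\le i\le m\bigr\}.$$

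**Lemma 6.3** *Let $P$ be any $k$-minl of $S$. There is a hitting set of at most $k$ elements iff $x\not\subseteq^*P$.*

**Proof.** Let $Z$ be such a hitting set. Then $Q=\{x^{r_e}\mid e\in Z\}$ covers $S$. All words of $L(Q)$ are long, and the long word $0^k1$ is not among them. If $x\subseteq^*P$, then $L(P)$ contains every long word by Lemma 3.1. This gives $L(Q)\subsetneq L(P)$, contrary to minimality.

Conversely, suppose $x\not\subseteq^*P$. Take a word $y\notin L(P)$ longer than all members of $P$. Among the members of rank one, let $\mathcal U$ be the set of heads that are not prefixes of $y$, and $\mathcal V$ the set of tails that are not suffixes of $y$. Each such member has its head in $\mathcal U$ or its tail in $\mathcal V$.

Let $U$ be a shortest string incomparable in the prefix order with every element of $\mathcal U$. It exists because $y$ is such a string. We claim that $|U|\le\ell+1$.

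Suppose $U=U'a$ for a letter $a$. Consider $U'$ together with all strings obtained by changing the last letter of a nonempty prefix of $U'$. These $(\sigma-1)|U'|+1$ strings are pairwise incomparable. Being shorter than $U$, each is comparable with an element of $\mathcal U$. That element is not a prefix of $U$, so it equals or extends the string. The elements obtained are therefore distinct, and $(\sigma-1)|U'|+1\le k$. This proves the claim.

Extend $U$ to length $\ell+1$, and construct $V$ symmetrically from $\mathcal V$. No member of rank one covers a word beginning with $U$ and ending with $V$. For each $i$, two of the $k+1$ words $(U0^j10^{k-j}V)^{R_i}$ are thus covered by the same member of $P$, whose rank $r$ is at least two.

These two words have equal length, so their copies of $x$ occupy the same positions. The number of positions where the first has $1$ and the second has $0$ is therefore a multiple of $r$. This number is $R_i$. Choose one prime factor of the rank of each member of $P$ used in this way. The corresponding elements form a hitting set of size at most $k$. □

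ETH [IP01] implies that satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $2^{o(N)}$.

**Theorem 6.4**

1. *If $k$ and $\Sigma$ are part of the input, finding a $k$-minl is NP-hard, even for $\sigma=k+1$.*
2. *Assume ETH. For every fixed alphabet of at least two letters, no algorithm finds a $k$-minl, given $k$ and $S$, in time $n^{o(\log\log n)}$ or in time $2^{o(k\log k)}n^{O(1)}$.*

**Proof.** Recall that $x\subseteq^*P$ can be tested in $\sigma^{2\ell}$ times polynomial time.

For part 1, let the $A_i$ be the edges of a graph, so that hitting sets are vertex covers. With $\sigma=k+1$ we have $\ell=0$. Each $R_i$ is a product of two polynomially bounded primes. Thus $S$ has polynomial size, and Lemma 6.3 gives the reduction.

For part 2 we use the grouping technique for slightly superexponential lower bounds [LMS18]. Take a 3-CNF formula with $N$ variables and $O(N^3)$ clauses. Divide its variables into $k=\Theta(N/\log N)$ groups of at most $\frac12\log_2N$ variables. An element is a group together with an assignment to it. For each group, form the set of its elements. For each clause, form the set of elements that make one of its literals true. A hitting set of size at most $k$ selects exactly one assignment per group, so it exists iff the formula is satisfiable.

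Each set has at most $3\sqrt N$ elements, and the primes are $N^{O(1)}$. Hence $R_i=N^{O(\sqrt N)}$. Since $\sigma^{2\ell+2}=2^{\Theta(k)}$, we obtain $n=2^{\Theta(N/\log N)}$. Either of the stated running times would then be $2^{o(N)}$, and Lemma 6.3 would contradict ETH. □

## 7 Discussions

For one-variable patterns, compactness is not needed for polynomial time inference of bounded unions. Its failure does have a cost when $k$ grows. Over a binary alphabet, syntactic minimality is attainable in polynomial time, while under ETH semantic minimality is not. The hard samples have $k=\Theta(\log n)$, and the proof of Theorem 6.2 reduces all larger values of $k$ to $O(\log n)$. Enlarging the alphabet to restore compactness does not help here. With $\sigma=k+1$ every $k$-mmg is a $k$-minl, so both problems are NP-hard by Theorem 6.4.

We have excluded the one-letter alphabet. There, only $O(n^2)$ pattern languages meet the sample, and their sets of lengths are singletons or arithmetic progressions. Exhaustive search is polynomial for fixed $k$, but our proof of an exponent independent of $k$ does not apply.

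Our upper and lower bounds do not match. For a fixed alphabet, the exponent lies between the orders $\log\log n$ and $\log n$, assuming ETH. For Theorem 5.4, it remains open whether time $2^{O(k\log k)}n^{O(1)}$ is possible.
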